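# Minimax PAC Prediction Sets for Meta-Learning with Adversarial Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set helps a safety-critical system only if it is both correct and small. The meta PAC prediction sets of Park et al. are correct when tasks are i.i.d., but come with no bound on their size. We remove the assumption on tasks and determine the best achievable size. An arbitrary sequence of $N$ tasks arrives, each with $t$ labeled examples, and the learner competes with an oracle that knows every task and chooses the best shared representation. Our algorithm is PAC on every task. For classification, its excess size is of order $\sqrt{d_N/t}$, where $d_N$ is a combinatorial dimension of the model. This is optimal for every nondegenerate model, up to constants depending only on the error levels and the number of labels. The lower bound holds even for algorithms that cover only on average and know all earlier tasks exactly. The same dimension gives the minimax regret of ordinary binary classification over arbitrary task sequences. For general label spaces, we characterize the optimal excess size up to a squared logarithmic factor.

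## 1 Introduction

A system that acts on predictions needs to know which outcomes it can rule out. PAC prediction sets provide this information: with high probability over the data, they contain the label of most future examples [2, 3]. Since the set of all labels is always correct, the value of such a guarantee depends on the size of the sets.

Park et al. [1] brought PAC prediction sets to meta learning, where each new task supplies only a few examples. They assume that tasks are i.i.d., and they name relaxing this assumption as an important open direction. They assess size experimentally.

Consider a diagnostic model rolled out to one clinic after another. Early clinics may be urban teaching hospitals and later ones rural practices, so the next clinic is not a random draw from the same population as the earlier ones. Each clinic needs a guarantee for its own patients. Can the earlier clinics still make its sets smaller, and how many labeled examples must it provide?

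We answer these questions for arbitrary task sequences and general models.

- **Algorithm.** We construct sets that are PAC on every task, and bound their excess size by how well the model fits random labels revealed one task at a time (Theorem 1).
- **Classification.** The minimax excess size is $\Theta(\min\{1,\sqrt{d_N/t}\})$, with no logarithmic gap (Theorem 2). We call $d_N$ the *shot dimension*. It equals the VC dimension of the whole model at $N=1$, and its decay in $N$ measures how much transfer is possible. It also characterizes meta learning under the zero-one loss (Corollary 3).
- **General label spaces.** For every model whose sets occupy at most half of the label space, our bound is optimal up to a squared logarithm and the $t^{-1/2}$ cost of calibration (Theorem 4).

As a consequence, bounded linear representations transfer across adversarial tasks for regression intervals, while linear representations for classification give no transfer at all.

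## 2 Related Work

**Meta learning for few-shot learning.** Baxter [4] bounded the cost of learning a shared representation from i.i.d. tasks, and later work studies very few examples per task [5, 6]. For arbitrary task sequences, guarantees are known for linear models under distributional assumptions [7], for exponential weights over representations [8], and for convex losses [9]. Wu et al. [10] bound the regret under changing distributions through the VC dimension, and Dwork et al. [11] study domain generalization with adversarially chosen domains. We know of no earlier result that gives the minimax rate of every shared-representation model under arbitrary task sequences.

**Conformal prediction.** Methods for multiple tasks or groups typically assume that these are exchangeable [12–15]. Adaptive conformal inference [16] gives long-run coverage on arbitrary sequences. Srinivas [17] shows that on such sequences one cannot in general match both the coverage and the length of the best interval satisfying a long-run coverage constraint. Our oracle must be correct on each task, so that obstruction does not apply.

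**PAC prediction sets.** The constructions in [1–3] calibrate a threshold for a given score function. Guarantees on size relative to a class are known for a single distribution, under VC or Rademacher conditions [18–20]. We learn the score function across arbitrary tasks and prove converses for each model.

**Techniques.** The shot dimension adapts the op-ranks of model theory [21, 22] to task-specific heads. Our potential is a relaxation in the sense of [23], with artificial examples as in smoothed online learning [24]. We pass from leave-one-out to PAC bounds using the two martingales of [25]. Theorem 2 draws on tree arguments from online learning [26, 27], random subsampling [28], and chaining with information [29]. Theorem 4 turns a learner into a short description by boosting, following [30, 31]. One-sided uniform convergence is classical in the study of empirical risk minimization [32].

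## 3 Background

### 3.1 PAC Prediction Sets

Let $\mathcal X$ be a feature space and $\mathcal Y$ a label space. Size is measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized cardinality or volume. We write $\mu(\phi)=\int\phi\,d\mu$.

A score function $f:\mathcal X\times\mathcal Y\to[0,1]$ defines the randomized prediction set $\{y:f(x,y)\ge\tau\}$, where $\tau$ is drawn uniformly from $(0,1]$ for each query. An ordinary set predictor $F$ is a score function with values in $\{0,1\}$. For a task, that is, a distribution $p$ on $\mathcal X\times\mathcal Y$, define
$$\mathrm{err}_p(f)=1-\mathbb E f(X,Y),\qquad \mathrm{size}_p(f)=\mathbb E\,\mu(f(X,\cdot)).$$
We call $f$ *$\varepsilon$-correct* for $p$ if $\mathrm{err}_p(f)\le\varepsilon$. Throughout, $\varepsilon\in(0,1/2]$, $\alpha\in(0,1)$, and $K=1/\varepsilon$.

### 3.2 Meta Learning

A *model* is a family $(\mathcal F_h)_{h\in\mathcal H}$ of nonempty classes of set predictors. Here $h$ is a shared representation, and $\mathcal F_h$ contains the predictors obtained by adapting a head on top of it. Let $\bar{\mathcal F}_h$ be $\mathcal F_h$ together with the constant predictors $\emptyset$ and $\mathcal Y$. We allow the oracle to randomize too, so its best size with representation $h$ is
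$$\mathrm{opt}(p,h)=\inf\{\mathrm{size}_p(f):f\in\mathrm{conv}(\bar{\mathcal F}_h),\ \mathrm{err}_p(f)\le\varepsilon\}.$$

All spaces are standard Borel, and the model has a jointly Borel parametrization. The suprema below are then upper semianalytic, near-maximizers can be selected universally measurably, and backward induction is valid [33, Chapters 7–8].

## 4 Taskwise PAC Prediction Sets

Our approach uses earlier tasks to make the sets small and the current task to make them correct. We state the problem, give the algorithm, and then show that its sizes are optimal.

### 4.1 Setup and Problem

**Setup.** An adversary fixes tasks $p_1,\dots,p_N$. In round $i$, the algorithm receives a fresh adaptation set $A_i\sim p_i^t$ and returns a score function $\hat f_i$ based on $A_1,\dots,A_i$.

**Problem.** Our upper bounds use a strong notion of correctness, and our lower bounds use a weak one.

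**Definition 1.** An algorithm is *taskwise PAC* if, for all task sequences, rounds and histories,
$$\mathbb P\{\mathrm{err}_{p_i}(\hat f_i)\le\varepsilon\mid A_{<i}\}\ge1-\alpha
\quad\text{and}\quad
\mathbb E[\mathrm{err}_{p_i}(\hat f_i)\mid A_{<i}]\le\varepsilon.$$
It is *valid on average* if $\frac1N\sum_i\mathbb E\,\mathrm{err}_{p_i}(\hat f_i)\le\varepsilon$ for all task sequences. Its *excess size* is
$$\sup_{p_1,\dots,p_N}\ \sup_{h\in\mathcal H}\ \frac1N\sum_{i=1}^N\Big(\mathbb E\,\mathrm{size}_{p_i}(\hat f_i)-\mathrm{opt}(p_i,h)\Big).$$

If the tasks are i.i.d., a taskwise PAC algorithm meets the $(\varepsilon,\alpha,\delta)$-meta PAC criterion of [1] with $\delta=0$.

Two quantities govern the excess size. The first is combinatorial.

**Definition 2.** A *tree* of width $d$ and depth $N$ assigns $d$ points of $\mathcal X\times\mathcal Y$ to each history $\sigma_{<i}\in(\{0,1\}^d)^{i-1}$, for $i\le N$. A nonempty set $\mathcal V\subseteq\mathcal H$ *shatters* the tree if, for every $(\sigma_1,\dots,\sigma_N)$, there are $h\in\mathcal V$ and $F_1,\dots,F_N\in\mathcal F_h$ such that each $F_i$ takes the values $\sigma_i$ on the points assigned to $\sigma_{<i}$. The *shot dimension* $d_N$ is the supremum of the widths of depth-$N$ trees shattered by $\mathcal H$.

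The sequence $d_N$ is nonincreasing, and $d_1$ is the VC dimension of $\bigcup_h\mathcal F_h$. If every $\mathcal F_h$ has one element, the largest $N$ with $d_N\ge1$ is the Littlestone dimension.

The second quantity measures the fit to noise. A *noise variable* is a pair $(B,U)$ with $B\sim\mathrm{Bernoulli}(\varepsilon)$ and $U\sim\mu$ independent. It defines the mean-zero functional
$$\eta(\phi)=KB\,\phi(U)-\mu(\phi),\qquad \phi:\mathcal Y\to[-1,1].$$

**Definition 3.** Take independent noise variables indexed by $i\le N$ and $j\le t$. A *design* chooses each $x_{ij}\in\mathcal X$ as a function of the noise in rounds before $i$. Define
$$\Delta_{N,t}=\sup_{\text{designs}}\ \frac1{Nt}\,\mathbb E\sup_{h}\sum_{i=1}^N\ \sup_{F\in\bar{\mathcal F}_h}\sum_{j=1}^t\eta_{ij}\big(F(x_{ij},\cdot)\big).$$

### 4.2 Algorithm

The algorithm keeps a state $\zeta:\mathcal H\to\mathbb R$ that records how well each representation has performed. For a bounded function $G$ of a predictor $F$, write $G^*(h)=\sup_{F\in\bar{\mathcal F}_h}G(F)$. Define the potentials
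$$\Psi_N(\zeta)=\sup_h\zeta(h),\qquad
\Psi_{i-1}(\zeta)=\sup_{x_1,\dots,x_t}\mathbb E\,\Psi_i\Big(\zeta+\Big[\frac2t\sum_{j=1}^t\eta_j(F(x_j,\cdot))\Big]^*\Big).$$
By backward induction, $\Psi_0(0)=2N\Delta_{N,t}$. We start from $\zeta_0=0$, and in round $i$ we write $\Phi(G)=\Psi_i(\zeta_{i-1}+G^*)$.

**Meta learning.** The following subroutine predicts the labels of a list of examples one at a time. It scores a candidate label by how much that label would improve the model's best fit when all future labels are replaced by noise. A multiplier $\kappa_j$ balances error against size.

> **Algorithm 1: Pass$((x_1,y_1),\dots,(x_n,y_n))$**
>
> Set $\kappa_1=0$. For $j=1,\dots,n$:
>
> 1. Let $W_j(F)=\sum_{l<j}\kappa_lF(x_l,y_l)-\sum_{l\le j}\mu(F(x_l,\cdot))+\sum_{l>j}\eta_l(F(x_l,\cdot))$.
> 2. Predict $q_j(y)=\frac nK\,\mathbb E_\eta\big[\Phi\big(\frac{W_j+KF(x_j,y)}n\big)-\Phi\big(\frac{W_j}n\big)\big]$.
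> 3. Let $\kappa_{j+1}$ be the projection of $\kappa_j+\frac K{\sqrt n}(1-q_j(y_j)-\varepsilon)$ onto $[0,K]$.
>
> Return $q_1,\dots,q_n$ and $u=\big[\frac1n\sum_j\{\kappa_j(F(x_j,y_j)-1+\varepsilon)-\mu(F(x_j,\cdot))\}\big]^*$.

**Adaptation and inference.** The prediction $q_j$ does not use $y_j,\dots,y_n$, so an unlabeled query can be inserted anywhere in the list. We average over insertions and then enlarge the result slightly.

> **Algorithm 2: Round $i$, with $A_i=(z_1,\dots,z_t)$**
>
> Let $I=\{n:t/2<n\le t\}$ and $b=\sqrt{\log(e/\alpha)/t}$.
>
> 1. For $n\in I$, let $g_n(x,\cdot)$ be the prediction that Pass makes for the query $x$, averaged over all orderings of $z_1,\dots,z_{n-1},x$.
> 2. Let $\bar g=\frac1{|I|}\sum_{n\in I}g_n$ and $\hat e=\frac1{|I|}\sum_{n\in I}(1-g_n(z_n))$.
> 3. Return $\hat f_i=1-\theta(1-\bar g)$, where $\theta=\frac{\varepsilon}{\max\{\varepsilon,\hat e\}}\cdot\frac{\varepsilon}{\varepsilon+b}$.
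> 4. Set $\zeta_i=\zeta_{i-1}+\frac1{|I|}\sum_{n\in I}\bar u_n$, where $\bar u_n$ averages $u$ over all orderings of $z_1,\dots,z_n$.

### 4.3 Theory

The algorithm has the following guarantee for every model and label space. The proof is in Appendix A.

**Theorem 1.** *Algorithm 2 is taskwise PAC, and its excess size is at most*
$$2\Delta_{N,t}+\frac5\varepsilon\sqrt{\frac{\log(e/\alpha)}t}.$$

For classification, the shot dimension determines the optimal rate. The proof is in Appendix C.

**Theorem 2.** *Let $|\mathcal Y|=c\ge2$, and let $\mu$ be uniform.*

*(a) For an absolute constant $C$,*
$$\Delta_{N,t}\le\frac{C\log(ec)}{\varepsilon}\sqrt{\frac{d_N+1}t}.$$

*(b) Suppose that no predictor in $\bigcup_h\mathcal F_h$ ever outputs $\emptyset$, or that none ever outputs $\mathcal Y$. Then every algorithm that is valid on average has excess size at least*
$$\frac{\varepsilon^2}{32\,c^{5/2}}\min\Big\{1,\sqrt{\frac{d_N}t}\Big\}.$$
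*This holds even if the algorithm is given $p_1,\dots,p_{i-1}$ in round $i$.*

Fix $\varepsilon,\alpha,c$, and take any model as in (b) with $d_N\ge1$. Then $\Theta(d_N/\gamma^2)$ examples per task are necessary and sufficient for a small excess size $\gamma$. Correctness on every task costs only a constant factor over correctness on average, and unlimited calibration data from earlier tasks saves only a constant factor. Some condition is needed in (b): predictors that output only $\emptyset$ and $\mathcal Y$ can have infinite dimension, yet the constant score $1-\varepsilon$ matches them.

Intuitively, a shattered tree lets the adversary pose $d_N$ new binary questions in every task. Conversely, a task that poses many more must reveal something about the representation, and this cannot happen often. The same reasoning applies to point prediction.

**Corollary 3.** *Let $\mathcal Y=\{0,1\}$, let every predictor in the model output a single label, and let $d_N\ge1$. Over algorithms that return randomized classifiers $\hat f_i$, the minimax value of*
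$$\frac1N\sum_i\mathbb E\,\mathrm{err}_{p_i}(\hat f_i)-\inf_h\frac1N\sum_i\inf_{F\in\mathcal F_h}\mathrm{err}_{p_i}(F)$$
*is $\Theta(\min\{1,\sqrt{d_N/t}\})$, with absolute constants.*

With continuous labels, the shot dimension can overstate the difficulty (Section 5.2). The quantity $\Delta_{N,t}$ remains accurate, as we prove in Appendix D.

**Theorem 4.** *Let $\mathcal Y$ be arbitrary, and suppose $\mu(F(x,\cdot))\le1/2$ for all $x$ and all $F\in\bigcup_h\mathcal F_h$. If some algorithm is valid on average and has excess size at most $\gamma\in(0,1]$, then*
$$\Delta_{N,t}\le C_\varepsilon\,\gamma\log^2(e/\gamma)+\frac1{\sqrt{\varepsilon t}},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

Let $\mathcal E$ be the minimax excess size under either notion of correctness. For fixed $\varepsilon$ and $\alpha$, Theorems 1 and 4 show that $\mathcal E+t^{-1/2}$ and $\Delta_{N,t}+t^{-1/2}$ agree up to a factor $O(\log^2(et))$. This factor does not depend on $N$, the model or the label space.

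## 5 Examples

### 5.1 Prototypical Classifiers

**Setup.** Let $\mathcal X=\mathbb R^D$ and $\mathcal Y=\{0,1\}$. A representation is a linear map $h:\mathbb R^D\to\mathbb R^k$. A head outputs the label of the nearer of two prototypes, so it is a halfspace in $h(x)$.

**Results.** We have $D\le d_N\le D+1$ for every $N$. The upper bound is the VC dimension of halfspaces. For the lower bound, consider the classifiers $\mathbb 1\{\langle w,x\rangle\ge1\}$ with $w\in[1,2]^D$. The $l$-th basis vector divided by $s$ gets label 1 exactly when $w_l\ge s$. A tree can therefore bisect all $D$ coordinates in every round.

The minimax excess size is thus $\Theta(\min\{1,\sqrt{D/t}\})$, the same as for a single task. With i.i.d. tasks, by contrast, the number of examples per task needed for classification eventually scales with $k$ [4, 5].

Finite precision restores transfer. Suppose $\mathcal H$ is finite and each $\mathcal F_h$ has VC dimension at most $v\ge1$. By Sauer's lemma, a shattered tree of width $d\ge v$ satisfies $2^{dN}\le|\mathcal H|(ed/v)^{vN}$. Hence $d_N=O(v+\log|\mathcal H|/N)$.

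### 5.2 Regression Intervals

**Setup.** Let $\mathcal X$ be the unit ball of $\mathbb R^D$, and let $\mathcal Y=[-2,2]$ with normalized length. A representation is a $k\times D$ matrix with operator norm at most one. The heads give intervals $w^\top hx\pm r$, with $\|w\|\le1$ and $0\le r\le1$.

**Results.** Bisection again gives $d_N\ge D$. Nevertheless,
$$\Delta_{N,t}\le\frac2t+K\sqrt{\frac{(k+1+Dk/N)\log(4t)}{2t}}.$$
To see this, round $h$ and $w$ to $1/t$-nets, round $r$ up to a multiple of $1/t$, and add $2/t$ to it. The new interval contains the old one and is larger by at most $2/t$, so each noise term falls by at most $2/t$. Counting the constant predictors, at most $(4t)^{Dk+N(k+1)}$ rounded sequences remain. For each one, the noise sum is a martingale whose increments lie in intervals of length $K$. The sub-Gaussian maximal inequality gives the bound.

After $D$ arbitrary tasks, the bound on excess size no longer depends on the ambient dimension.

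## 6 Conclusion

We constructed prediction sets that are PAC on every task of an arbitrary sequence, and we characterized how small such sets can be. For classification the rate is tight in $N$, $t$ and the model. For general labels a squared logarithmic gap remains.

The results are information-theoretic. The algorithm uses randomized sets, needs the horizon $N$, and is not computationally efficient in general. Its size guarantee is in expectation and averaged over tasks, and we have not optimized the dependence on $\varepsilon$ or the number of labels. Examples within a task are still assumed to be i.i.d.

## A Proof of Theorem 1

The functionals $\Psi_i$ and $\Phi$ are built from suprema and expectations. They are therefore monotone, commute with adding constants, and satisfy Jensen's inequality. In particular they are convex, and $0\le q_j\le1$. Fix a round $i$, condition on the earlier rounds, and write $p=p_i$.

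**One pass.** Let $n\in I$, and define
$$V_0=\mathbb E_\eta\Phi\Big(\frac1n\sum_{l\le n}\eta_l(F(x_l,\cdot))\Big),\qquad
V_j=\mathbb E_\eta\Phi\Big(\frac{W_j+\kappa_jF(x_j,y_j)}n\Big).$$
The argument of $\Phi$ in $V_{j-1}$ equals $(W_j+KB_jF(x_j,U_j))/n$. Averaging over $(B_j,U_j)$ gives the first relation below. Convexity and $\kappa_j\in[0,K]$ give the second:
$$V_{j-1}=\mathbb E_\eta\Phi(W_j/n)+\frac{\mu(q_j)}n,\qquad
V_j\le\mathbb E_\eta\Phi(W_j/n)+\frac{\kappa_jq_j(y_j)}n.$$

We also have $V_0\le\Psi_{i-1}(\zeta_{i-1})$. Indeed, for a mean-zero $G$, the convex map $\lambda\mapsto\mathbb E\Phi(\lambda G)$ is minimized at zero, so we may raise $1/n$ to $2/t$. By Jensen's inequality, we may then add $t-n$ independent noise terms.

Put $s=\frac1n\sum_j\mu(q_j)$ and $a_j=1-q_j(y_j)-\varepsilon$. Since $V_n=\Psi_i(\zeta_{i-1}+u)+\frac{1-\varepsilon}n\sum_j\kappa_j$, telescoping gives
$$\Psi_i(\zeta_{i-1}+u)+s+\frac1n\sum_j\kappa_ja_j\le\Psi_{i-1}(\zeta_{i-1}).\tag{1}$$
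For any $\kappa\in[0,K]$, the projected gradient step satisfies
$$(\kappa_{j+1}-\kappa)^2\le(\kappa_j-\kappa)^2+\frac{2K}{\sqrt n}a_j(\kappa_j-\kappa)+\frac{K^2}n.$$
Summing gives $\sum_j\kappa_ja_j\ge\kappa\sum_ja_j-K\sqrt n$.

Let $\bar s_n$ and $\bar e_n$ be the averages of $s$ and of $\frac1n\sum_j(1-q_j(y_j))$ over all orderings of $z_1,\dots,z_n$. We maximize over $\kappa$, then average (1) over orderings and over $n\in I$. By convexity,
$$\Psi_i(\zeta_i)+\frac1{|I|}\sum_{n\in I}\big[\bar s_n+K(\bar e_n-\varepsilon)_+\big]\le\Psi_{i-1}(\zeta_{i-1})+K\sqrt{2/t}.\tag{2}$$

**The state tracks the oracle.** Let $f\in\mathrm{conv}(\bar{\mathcal F}_h)$ be $\varepsilon$-correct, and run Pass on i.i.d. examples. The multiplier $\kappa_j$ is invariant under permutations of $z_j,\dots,z_n$. Hence
$$\mathbb E\,\kappa_j(f(z_j)-\mathbb Ef)=\mathbb E\,\frac{\kappa_j}{n-j+1}\sum_{l\ge j}(f(z_l)-\mathbb Ef)\ge-\frac K{2\sqrt{n-j+1}}.$$
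The expression maximized in $u(h)$ is affine in $F$, so $u(h)$ is at least its value at $f$. Since $\mathbb Ef\ge1-\varepsilon$, we get $\mathbb Eu(h)\ge-\mathrm{size}_p(f)-K/\sqrt n$. Summing over rounds shows that, for every $h$,
$$\mathbb E\Psi_N(\zeta_N)\ge\mathbb E\zeta_N(h)\ge-\sum_i\mathrm{opt}(p_i,h)-NK\sqrt{2/t}.\tag{3}$$

**Correctness.** Let $\ell_n=1-g_n(z_n)\in[0,1]$. Its conditional mean given $z_1,\dots,z_{n-1}$ is $\mathrm{err}_p(g_n)$. Put $\beta=(\mathrm{err}_p(\bar g)-\hat e)_+$. The Azuma–Hoeffding inequality and a variance bound give
$$\mathbb P\{\beta>b\}\le e^{-2|I|b^2}\le\alpha,\qquad \mathbb E\beta\le(2t)^{-1/2}\le b.$$
Moreover,
$$\mathrm{err}_p(\hat f_i)=\theta\,\mathrm{err}_p(\bar g)\le\varepsilon\,\frac{\varepsilon+\beta}{\varepsilon+b}.$$
Both conditions of the taskwise PAC property follow.

**Size.** Let $\mathcal B_n$ be generated by the multiset $\{z_1,\dots,z_n\}$ and by $z_{n+1},\dots,z_t$. These $\sigma$-fields decrease in $n$. By symmetry, $\mathbb E[\ell_n\mid\mathcal B_n]=\bar e_n$, and $\ell_n$ is $\mathcal B_{n-1}$-measurable. The differences $\ell_n-\bar e_n$ are therefore uncorrelated, with mean zero and variance at most $1/4$. Thus
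$$\mathbb E(\hat e-\varepsilon)_+\le\frac1{|I|}\sum_{n\in I}\mathbb E(\bar e_n-\varepsilon)_++(2t)^{-1/2}.$$
Symmetry also gives $\mathbb E\,\mathrm{size}_p(g_n)=\mathbb E\bar s_n$. Finally,
$$\mathrm{size}_p(\hat f_i)\le\mathrm{size}_p(\bar g)+1-\theta\le\mathrm{size}_p(\bar g)+K(\hat e-\varepsilon)_++Kb.$$
Combine these bounds with (2), sum over rounds, and apply (3). The excess size is at most
$$\frac{\Psi_0(0)}N+2K\sqrt{2/t}+\frac K{\sqrt{2t}}+Kb\le2\Delta_{N,t}+5Kb.\qquad\blacksquare$$

## B Two Lemmas

Define $\mathrm{gain}_p(f)=1-\mathrm{err}_p(f)-\mathrm{size}_p(f)$. It is linear in $f$ and vanishes on constants.

**Lemma 5.** *Suppose an algorithm is valid on average and has excess size at most $\gamma$. Then for all tasks, all $h$, and all $F_1,\dots,F_N\in\bar{\mathcal F}_h$,*
$$\frac1N\sum_i\mathbb E\,\mathrm{gain}_{p_i}(\hat f_i)\ge\frac\varepsilon N\sum_i\mathrm{gain}_{p_i}(F_i)-\gamma.$$

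*Proof.* Let $c_i=1-\varepsilon-\varepsilon\,\mathbb E_{p_i}F_i\in[0,1-\varepsilon]$. The score $\varepsilon F_i+c_i$ lies in $\mathrm{conv}(\bar{\mathcal F}_h)$ and has error exactly $\varepsilon$. Hence $\mathrm{opt}(p_i,h)\le1-\varepsilon-\varepsilon\,\mathrm{gain}_{p_i}(F_i)$. The algorithm's average coverage is at least $1-\varepsilon$, and its average size exceeds the oracle's by at most $\gamma$. Subtracting proves the claim. ∎

In the remaining proofs, $m=Nt$, and a *site* is a pair $a=(i,j)$. We write $\omega_i$ for the noise of round $i$ and $\omega$ for all the noise. For a family $\phi=(\phi_a)$ of functions on $\mathcal Y$, put
$$\nu(\phi)=\sum_a\mu(\phi_a),\qquad \xi(\phi)=K\sum_aB_a\phi_a(U_a),\qquad \eta(\phi)=\xi(\phi)-\nu(\phi).$$
A *selection* is a design together with $h$ and $F_1,\dots,F_N\in\bar{\mathcal F}_h$, which may depend on all of $\omega$. It defines $F=(F_a)$ by $F_a=F_i(x_a,\cdot)$. Then $m\Delta_{N,t}$ is the supremum of $\mathbb E\eta(F)$ over selections. In particular, $\Delta_{N,t}\le1$.

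Let $\mathbb P$ be the joint law of $\omega$ and some auxiliary variables. We call a random $\phi$ with values in $[-1,1]$ *$J$-predictable* if there are a law $\mathbb Q$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le J$ and a filtration $(\mathcal G_i)$ with the following properties.

- For each site $a$ of round $i$, $\phi_a$ is $\mathcal G_i$-measurable. Also, $\omega_i$ is $\mathcal G_{i+1}$-measurable.
- Under $\mathbb Q$ and given $\mathcal G_i$, the noise variables at the sites of round $i$ with $\phi_a\not\equiv0$ are independent and have their usual law.

**Lemma 6.** *If $\phi$ is $J$-predictable and $\mathbb E\nu(\phi^2)\le V$, then $\mathbb E\eta(\phi)\le2\sqrt{KJV}+2KJ$.*

*Proof.* Let $0<\lambda\le1/K$. Since $e^z\le1+z+z^2$ for $|z|\le1$, any fixed $\phi_a$ satisfies
$$\mathbb Ee^{\lambda KB\phi_a(U)}\le\exp\{\lambda\mu(\phi_a)+\lambda^2K\mu(\phi_a^2)\}.$$
Conditioning round by round gives $\mathbb E_{\mathbb Q}\exp\{\lambda\eta(\phi)-\lambda^2K\nu(\phi^2)\}\le1$. The Donsker–Varadhan inequality, $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$, now gives $\mathbb E\eta(\phi)\le\lambda KV+J/\lambda$. Take $\lambda=\min\{1/K,\sqrt{J/(KV)}\}$. ∎

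## C Proofs of Theorem 2 and Corollary 3

### C.1 Upper Bound

We reveal $F$ on random sets of sites of increasing density. The revealed values have a short sequential code, and they predict the other values well.

**A code for one round.** In this subsection, shattering refers to the classes $\bar{\mathcal F}_h$. Adding the constant predictors raises the shot dimension by at most two, because fixing two bits of every node to $(1,0)$ rules them out. Assume $d_N<\infty$ and let $d=d_N+3$. For nonempty $\mathcal V\subseteq\mathcal H$, let $\mathrm{rk}(\mathcal V)$ be the greatest depth of a width-$d$ tree shattered by $\mathcal V$. Then $0\le\mathrm{rk}(\mathcal V)<N$.

Fix $\mathcal V$ and a finite set $S\subseteq\mathcal X\times\mathcal Y$. For $\sigma\in\{0,1\}^S$, let $\mathcal V_\sigma$ consist of those $h\in\mathcal V$ for which some member of $\bar{\mathcal F}_h$ equals $\sigma$ on $S$. We consider only patterns with $\mathcal V_\sigma\neq\emptyset$, and put
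$$\delta(\sigma)=\mathrm{rk}(\mathcal V)-\mathrm{rk}(\mathcal V_\sigma)\ge0.$$

For $0\le k\le\mathrm{rk}(\mathcal V)$, the patterns with $\delta(\sigma)\le k$ cannot shatter $(k+1)d$ points. Otherwise, split these points into $k+1$ levels of width $d$. Below each labeling, attach a tree of depth $\mathrm{rk}(\mathcal V)-k$ shattered by $\mathcal V_\sigma$, where $\sigma$ is such a pattern extending the labeling. The result is shattered by $\mathcal V$ and has depth $\mathrm{rk}(\mathcal V)+1$, a contradiction.

By Sauer's lemma, for any $\beta\in(0,1]$ the number of these patterns is at most
$$\sum_{l\le(k+1)d}\binom{|S|}l\le\beta^{-(k+1)d}e^{\beta|S|}.$$
Since $\sum_{k\ge0}2^{-(k+1)}=1$, there is a probability distribution $Q$ on patterns with
$$Q(\sigma)\ge(\beta^d/2)^{\delta(\sigma)+1}e^{-\beta|S|}.\tag{4}$$

**Revealing a random subset.** Fix a selection and let $L=2Nd$. We may assume $L<m$, since $\Delta_{N,t}\le1$. Let $\pi_r=\min\{1,2^rL/m\}$ for $r=0,\dots,r^*$, where $r^*$ is the first index with $\pi_r=1$.

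At scale $r$, place each site of round $i$ in a set $R_i$ independently with probability $\pi_r$. These choices are independent of $\omega$ and across scales. Let $\sigma_i$ be the pattern of $F_i$ on $S_i=\{x_a:a\in R_i\}\times\mathcal Y$. Set $\mathcal V_0=\mathcal H$ and $\mathcal V_i=(\mathcal V_{i-1})_{\sigma_i}$. Each $\mathcal V_i$ contains the selected $h$.

Let $Q_i$ be the distribution (4) for $\mathcal V_{i-1}$, $S_i$ and $\beta=2^{-r}/c$. The rank drops telescope, so $\sum_i(\delta(\sigma_i)+1)\le2N$. Therefore
$$\mathbb E\sum_i\log\frac1{Q_i(\sigma_i)}\le L\log\frac2\beta+\beta c\,m\pi_r\le L\ell_r,\qquad \ell_r:=\log(2^{r+1}ec).\tag{5}$$

**Predicting the other sites.** Let $\mathcal P_i=(\omega_{<i},R_{<i},\sigma_{<i})$. For a site $a$ of round $i$, let $\hat F^r_a$ be the most likely value of $F_a$ given $(\mathcal P_i,R_i,\sigma_i)$.

For a fixed set $R$ of sites in round $i$, the chain rule for entropy gives
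$$H(F_R\mid\mathcal P_i)\ge\sum_{a\in R}H(F_a\mid F_{R\setminus a},\mathcal P_i).$$
We average this over $R=R_i$. The event $a\in R_i$ is independent of $R_i\setminus a$, and conditioning reduces entropy. Hence, summing over the sites of round $i$,
$$H(\sigma_i\mid\mathcal P_i,R_i)\ge\pi_r\sum_aH(F_a\mid\mathcal P_i,R_i,\sigma_i)\ge\pi_r\sum_a\mathbb P\{\hat F_a^r\ne F_a\}.$$
The last step uses that a distribution with largest mass $v$ has entropy at least $-\log v\ge1-v$.

Since $Q_i$ is determined by $(\mathcal P_i,R_i)$, the left side is at most $\mathbb E\log(1/Q_i(\sigma_i))$. By (5),
$$\sum_a\mathbb P\{\hat F^r_a\ne F_a\}\le m2^{-r}\ell_r,\tag{6}$$
where the sum is now over all sites. For $r=r^*$ this holds because $\hat F^{r^*}=F$. It also holds for $r=-1$ if we set $\hat F^{-1}=0$.

**Chaining.** The difference $\phi=\hat F^r-\hat F^{r-1}$ is $2L\ell_r$-predictable. To see this, let $\mathbb Q$ generate each round in three steps. First draw $R_i$ for the scales involved. Next draw each $\sigma_i$ from its $Q_i$. Finally draw fresh noise $\omega_i$. Let $\mathcal G_i$ contain everything drawn before $\omega_i$. Under $\mathbb P$, the patterns are determined by $\omega$ and the sets $R_i$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the sum of the expected code lengths in (5).

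By (6), $\mathbb E\nu(\phi^2)\le3m2^{-r}\ell_r$. Also $L\le2m2^{-r}$ for $r\le r^*$. Lemma 6 therefore gives, with absolute constants,
$$\mathbb E\eta(F)=\sum_{r=0}^{r^*}\mathbb E\eta(\hat F^r-\hat F^{r-1})\le CK\sqrt{mL}\sum_{r\ge0}2^{-r/2}\ell_r\le C'K\log(ec)\sqrt{mL}.$$
Dividing by $m$ proves part (a). ∎

### C.2 Lower Bound

Let $d=\min\{d_N,t\}$, which we may assume is positive. Take a tree of width $d$ and depth $N$ shattered by the original model, and follow a uniformly random branch. In round $i$, let $(x_l,y_l)_{l\le d}$ be the current points, and write the bits of $\sigma_i$ as signs $\chi_l\in\{\pm1\}$.

For $0<s\le1/(2c)$, define $p_i$ by drawing $l$ uniformly and setting
$$X=x_l,\qquad Y\sim\mu+s\chi_l(\delta_{y_l}-\mu),$$
where $\delta_y$ is the point mass at $y$. Every label has probability at least $1/(2c)$, and
$$\mathrm{gain}_{p_i}(f)=\frac sd\sum_l\chi_l\big[f(x_l,y_l)-\mu(f(x_l,\cdot))\big].$$

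Let $F_1,\dots,F_N\in\mathcal F_h$ realize the branch. For $f=F_i$, every term of the sum is nonnegative. If sets are never empty, the terms with $\chi_l=-1$ are at least $1/c$. If they are never full, the terms with $\chi_l=1$ are. In either case, $\mathbb E\,\mathrm{gain}_{p_i}(F_i)\ge s/(2c)$.

For the algorithm, condition on all earlier tasks and data, and on every sign of round $i$ except $\chi_l$. The two possible label distributions at index $l$ have chi-squared divergence at most $8cs^2$. The two laws of $A_i$ thus have KL divergence at most $8cs^2t/d$. By Pinsker's inequality, their total variation distance is at most $2s\sqrt{ct/d}$. Each bracket above lies in $[-1,1]$, so
$$\mathbb E\,\mathrm{gain}_{p_i}(\hat f_i)\le2s^2\sqrt{ct/d}.\tag{7}$$

Averaging Lemma 5 over the branch gives $\gamma\ge\varepsilon s/(2c)-2s^2\sqrt{ct/d}$. Taking $s=\frac{\varepsilon}{8c}\sqrt{d/(ct)}$ proves part (b). ∎

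### C.3 Proof of Corollary 3

Let $\mu$ be uniform. Any score $g$ defines a randomized classifier $\frac12+g(x,y)-\mu(g(x,\cdot))$, whose error is $\frac12-\mathrm{gain}_p(g)$. This map leaves classifiers unchanged.

For the upper bound, run Algorithm 2 with $\varepsilon=1/2$ and every $\kappa_j$ fixed at 1. Return the classifier defined by $\bar g$. Inequality (1) holds for any multipliers in $[0,K]$. The expectation of $s+\frac1n\sum_ja_j$ in (1) is now $\frac12-\mathbb E\,\mathrm{gain}_p(g_n)$, and $\mathbb Eu(h)\ge-\inf_{F\in\mathcal F_h}\mathrm{err}_p(F)$. Averaging and telescoping (1) bounds the average regret by $2\Delta_{N,t}$. Now apply Theorem 2(a).

For the lower bound, use Appendix C.2 with $c=2$. Each $F_i$ has gain exactly $s/2$. With $s=\frac18\sqrt{d/(2t)}$, inequality (7) shows that the average regret is at least $s/4$. ∎

## D Proof of Theorem 4

We use the given algorithm as a weak learner to approximate $F$ at every scale. The algorithm processes tasks in order, which makes the approximations predictable.

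Here $C$ denotes constants depending only on $\varepsilon$. Put
$$\Gamma=\gamma m,\qquad \ell=\log(e/\gamma),\qquad \rho_0=16K^2\Gamma.$$
We may assume $\rho_0\le m/4$, since $\Delta_{N,t}\le1$. We may also assume that the algorithm is deterministic, because averaging over its internal randomness preserves expected errors and sizes.

Fix a selection. Replacing every constant predictor $\mathcal Y$ by $\emptyset$ lowers $\mathbb E\eta(F)$ by at most
$$\sum_i\mathbb E\Big|\sum_j(KB_{ij}-1)\Big|\le m\sqrt{K/t}.$$
It therefore suffices to show $\mathbb E\eta(F)\le C\Gamma\ell^2$ when every $\mu(F_a)\le1/2$. We view $F$ as a subset of $\Omega=\{\text{sites}\}\times\mathcal Y$, and $\nu,\xi$ as measures on $\Omega$.

**A weak learner.** Let $\nu^-$ be the restriction of $\nu$ to $\Omega\setminus F$. Let $\nu^+$ be the restriction to $F$ of either $\nu$ or $\xi$, and put $\bar\nu=\nu^++\nu^-$. In both cases, $m/2\le\mathbb E\bar\nu(\Omega)\le2m$.

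Fix $\rho\in[\rho_0,m/4]$, and let $w:\Omega\to[0,1]$ be a random weight with $\mathbb E\bar\nu(w)=\rho$. Define
$$\psi^\pm=w\nu^\pm,\qquad \psi=\psi^+-\psi^-,\qquad s=\frac{8K\Gamma}\rho\le\frac1{2K},$$
and, writing $\psi_a$ for the part of $\psi$ at site $a$,
$$P_a=\mu+s\big(\psi_a-\psi_a(\mathcal Y)\mu\big).$$
Each $P_a$ is a probability measure, because $\psi_a^-\le\mu$ and $\psi_a(\mathcal Y)\le K$.

Given $\omega$ and $w$, let task $i$ draw a uniform site $a$ of round $i$ and return $X=x_a$ and $Y\sim P_a$. A *run* samples fresh adaptation sets from these tasks and applies the algorithm. Its *record* lists the sampled sites and labels. Its output $\hat f_a=\hat f_i(x_a,\cdot)$ in round $i$ is a function of the record and of $\omega_{<i}$.

Write $f_a^\circ=f_a-\mu(f_a)$. The average gain of $f$ on these tasks is $s\psi(f^\circ)/m$. Since $F^\circ\ge1/2$ on $F$ and $F^\circ\le0$ elsewhere, $\psi(F^\circ)\ge\psi^+(\Omega)/2$. Apply Lemma 5 conditionally on $(\omega,w)$, and set $g=\hat f^\circ-\varepsilon/4$. Then $|g|\le2$, and
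$$\mathbb E\psi(g)\ge\frac\varepsilon4\,\mathbb E\big[\psi^+(\Omega)+\psi^-(\Omega)\big]-\frac\Gamma s=\frac{\varepsilon\rho}8.\tag{8}$$

**Boosting.** Let $\chi=2F-1$. For a bounded random function $H$ on $\Omega$, define
$$\Lambda(H)=\min_{\tau\in\mathbb R}\Big\{\rho\tau+\mathbb E\,\bar\nu\big(\log(1+e^{-\chi H-\tau})\big)\Big\}.$$
The minimum is attained because $0<\rho<\mathbb E\bar\nu(\Omega)$. At the minimizer, the weight $w=(1+e^{\chi H+\tau})^{-1}$ satisfies $\mathbb E\bar\nu(w)=\rho$.

Make a run with this weight, and replace $H$ by $H+\lambda g$, where $\lambda=\varepsilon/64$. With $z=-\lambda\chi g$, the integrand increases by $\log(1+w(e^z-1))\le w(z+z^2)$. By (8),
$$\Lambda(H+\lambda g)\le\Lambda(H)-\frac{\lambda\varepsilon\rho}8+4\lambda^2\rho=\Lambda(H)-\frac{\varepsilon^2\rho}{1024}.$$

Start from $H=0$. Taking $\tau=\log(2m/\rho)$ shows that $\Lambda(0)\le\rho\log(2em/\rho)\le\rho\ell$. After a deterministic number of runs, at most $C\ell$, we thus have $\Lambda(H)<0$. The minimizing $\tau$ is then negative, and the integrand is at least $-\tau$ wherever $\chi H\le0$. It follows that $\mathbb E\bar\nu\{\chi H\le0\}\le\rho$. The set $G=\{H>0\}$ therefore satisfies
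$$\mathbb E\big[\nu^+(F\setminus G)+\nu(G\setminus F)\big]\le\rho.\tag{9}$$
The part of $G$ in round $i$ depends only on the records and on $\omega_{<i}$.

**Chaining.** First let $\nu^+$ be the restriction of $\nu$. Then $P_a$ has density $1+s(\chi w)_a^\circ$ with respect to $\mu$, so $\mathrm{KL}(P_a\|\mu)\le s^2\mu(w_a)$. Let the reference law $\mathbb Q$ draw the records independently of $\omega$, with uniform sites and labels from $\mu$. A run samples each site once in expectation. By the chain rule, the total divergence for one boosted set is at most
$$C\ell s^2\rho\le C\ell\Gamma^2/\rho.$$

Construct such a set $G_r$ for each $\rho_r=2^r\rho_0\le m/4$, and let the next set in the sequence be empty. There are at most $C\ell$ scales. With $\mathcal G_i$ generated by the records and $\omega_{<i}$, the difference $G_r-G_{r+1}$ is $(C\ell\Gamma^2/\rho_r)$-predictable. By (9) and $\nu(F)\le m/2$, it also satisfies $\mathbb E\nu((G_r-G_{r+1})^2)\le5\rho_r$. Lemma 6 bounds each $\mathbb E\eta(G_r-G_{r+1})$ by $C\Gamma\ell$. Hence
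$$\mathbb E\eta(G_0)\le C\Gamma\ell^2,\qquad \mathbb E\nu(G_0\triangle F)\le\rho_0.\tag{10}$$

**The remaining noise points.** The set $F\setminus G_0$ has small volume, but it might still contain many noise points. To control them, boost once more, with $\nu^+$ the restriction of $\xi$ and with $\rho=\rho_0$. Call the result $G'$. By (9) and (10),
$$\mathbb E\xi(F\setminus G')\le\rho_0,\qquad \mathbb E\nu(G'\setminus G_0)\le2\rho_0.\tag{11}$$

Now $P_a$ is the sum of an atom at $U_a$ of mass $s\psi_a^+(\mathcal Y)$ and a measure bounded by $(1+s\psi_a^-(\mathcal Y))\mu$. When a label is drawn from the atom, we record a symbol $*$ in its place. The reference law draws $*$ with probability $\beta=\rho_0/m\le1/4$, and otherwise draws a label from $\mu$, independently of $\omega$. The divergence of one draw at site $a$ is at most
$$\psi_a^+(\mathcal Y)\log(1/\beta)+\psi_a^-(\mathcal Y)+2\beta.$$
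Each run therefore contributes at most $4\rho_0\ell$. Together, the records for $G'$ and $G_0$ have divergence at most $C\Gamma\ell^2$.

Let $R$ be the set of sites that ever receive a $*$. Then $\mathbb E|R|\le C\ell\rho_0$. Let $\phi$ be the indicator of $G'\setminus G_0$, set to zero at the sites in $R$. Let $\mathcal G_i$ be generated by the records, by $\omega_{<i}$, and by the noise at the sites in $R$. This determines $\phi$ in round $i$. Under the reference law, the other noise variables of round $i$ remain independent with their usual law. So $\phi$ is $C\Gamma\ell^2$-predictable. Lemma 6 and (11) give
$$\mathbb E\xi(G'\setminus G_0)\le K\,\mathbb E|R|+\mathbb E\nu(\phi)+\mathbb E\eta(\phi)\le C\Gamma\ell^2.\tag{12}$$

Finally,
$$\eta(F)\le\eta(G_0)+\nu(G_0\setminus F)+\xi(G'\setminus G_0)+\xi(F\setminus G').$$
Taking expectations and applying (10)–(12) gives $\mathbb E\eta(F)\le C\Gamma\ell^2$, which proves the theorem. ∎
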